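# Random Initialization Stabilizes Every Layer of Minimum-Norm Interpolating Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter stability is usually considered out of reach for deep networks, whose training problems are non-convex and have many symmetries. El Harzli et al. (2026) therefore assume that some sub-network is stable, and ask whether one exists. We show that it matters from which point the norm is measured.

If it is measured from a Gaussian initialization shared by the two runs, every weight matrix is stable in spectral norm, and hence every hidden layer is stable. For width $d$, $n$ examples and a narrow bounded teacher, the rate is $O((d/n)^{1/4})$ at most sample sizes. The sample therefore only has to be large compared with the width, although there are of order $d^2$ weights. With weight decay towards the initialization, the same rate holds for every training set and every bounded loss. No convexity, smoothness or low-rank condition is used.

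If the norm is measured from the origin, resampling one example can change the first hidden layer by a constant, however ties are broken. The positive results follow from a sharp isolation theorem for the near-minimizers of an arbitrary function.

## 1 Introduction

**Background and motivation.** A learning algorithm is stable if replacing one training example has little effect on its output. For convex losses, $L_2$ regularization makes the parameters themselves stable (Bousquet and Elisseeff, 2002). For neural networks, the corresponding arguments limit the training time (Hardt et al., 2016), assume a growth condition on the objective (Charles and Papailiopoulos, 2018), or take the network wide enough to be nearly convex (Richards and Kuzborskij, 2021).

El Harzli et al. (2026) study the interpolating deep ReLU network of smallest norm. They regard parameter stability as unrealistic, and conjecture instead that stability arises in the early layers and is passed on by a low-rank layer. They leave open the existence of a stable sub-network. Generalization bounds cannot settle this question, because two networks with the same predictions may have very different hidden layers.

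Their experiments have an ingredient that their model omits: all runs start from the same random initialization $\theta_0$. We put it into the model by minimizing $\|\theta-\theta_0\|$ in place of $\|\theta\|$. For linear least squares this is the interpolant that gradient descent finds, and the same holds approximately for some overparameterized nonlinear models (Oymak and Soltanolkotabi, 2019). When $\theta_0$ is small, the solution has nearly minimal norm in the original sense.

**Technical contributions.** Measuring the norm from $\theta_0$ adds a random linear term to the objective. Such terms are known to stabilize non-convex minimization (Agarwal et al., 2019; Suggala and Netrapalli, 2020; Block et al., 2024). Applied to the weights of a network, however, these arguments need more examples than parameters, and for Euclidean distance this cannot be avoided in general.

Hidden activations depend on a change of weights only through its spectral norm. We prove that in this norm the number of parameters can be replaced by the width.

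- **Isolation.** With high probability, all near-minimizers of $c(\theta)+\|\theta-\theta_0\|^2$ are close in a given seminorm, for an arbitrary function $c$. The role of the dimension is played by the squared seminorm of a standard Gaussian vector (Theorem 8). For the spectral norm the bound is sharp (Proposition 13).
- **Stability of every layer.** This gives parameter stability in the overparameterized regime, for interpolation and for weight decay (Theorems 6 and 7). The second result also covers approximate minimizers and adversarial changes to the data.
- **Instability at the origin.** With $\theta_0=0$, the first hidden layer can depend on the parity of the number of training points in a region, while the predictions hardly move (Main result 5).

**Paper organization.** Section 2 fixes the setting. Section 3 states the main results and Section 3.1 proves them. The appendix contains a faster rate for Lipschitz losses, two lower bounds and further related work.

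## 2 Preliminaries

**Neural networks.** An architecture $\langle L,d,d_0\rangle$ has $L\ge2$ layers, hidden width $d\ge 2$, input dimension $d_0$ and a scalar output. Its parameters $\theta=(W_1,\dots,W_L)$ form a vector in $\mathbb R^p$ with Euclidean norm $\|\theta\|$. The activations and the output are
$$
\mathbf y_0=x,\qquad \mathbf y_k(x;\theta)=\mathrm{ReLU}(W_k\mathbf y_{k-1})\quad(1\le k<L),\qquad N(x;\theta)=\mathbf y_L=W_L\mathbf y_{L-1}.
$$

**Distances between parameters.** Write $\|W\|_2$ for the spectral norm. For an input with $\|x\|\le1$, let
$$
\|\theta\|_{\rm op}=\max_{\ell}\|W_\ell\|_2,\qquad \|\theta\|_x=\max\{\|W_1x\|,\|W_2\|_2,\dots,\|W_L\|_2\}.
$$
Then $\|\theta\|_x\le\|\theta\|_{\rm op}\le\|\theta\|$. For a failure probability $\beta\in(0,1)$, put
$$
u=\sqrt{2\ln(8L/\beta)},\qquad \omega=2\sqrt d+u .
$$
Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^p$. A standard Gaussian $a\times b$ matrix has expected spectral norm at most $\sqrt a+\sqrt b$ (Davidson and Szarek, 2001). Together with Gaussian concentration, this gives
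$$
\mathbb E\|\xi\|_x\le\omega,\qquad \mathbb P(\|\xi\|_x>\omega)\le\beta/8. \tag{1}
$$
The same holds for $\|\cdot\|_{\rm op}$ if $d$ is replaced by $\max(d,d_0)$ in $\omega$.

**Training set.** A training set $S$ consists of $n$ independent examples from a distribution $\mathcal D$ on $\{\|x\|\le1\}\times\{-1,+1\}$. We obtain $S^{(i)}$ by resampling the $i$-th example.

**Minimum-norm interpolation from an initialization.** Let $\theta_0\sim\mathcal N(0,s^2I_p)$ be independent of the data, and define
$$
\mathcal T_s(S)=\arg\min\{\|\theta-\theta_0\|^2:\ N(x_j;\theta)=y_j\text{ for all }j\le n\}.
$$
The algorithm of El Harzli et al. is $\mathcal T_0$. The usual scale of initialization is $s\asymp d^{-1/2}$. We also consider weight decay towards the initialization, as in Li et al. (2018):
$$
J_S(\theta)=\frac1n\sum_{z\in S}\mathcal L(\theta,z)+\lambda\|\theta-\theta_0\|^2 .
$$
Here $\lambda>0$, and $\mathcal L$ is any Borel loss with values in $[0,1]$. A *$\delta$-minimizer* of a function is a point whose value is within $\delta$ of the infimum.

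**Algorithmic stability.** A quantity $F(x;\theta)$ is *$\beta$-uniformly $\epsilon$-stable* if
$$
\mathbb P\big(\|F(x;\hat\theta)-F(x;\hat\theta^{(i)})\|\le\epsilon\big)\ge1-\beta ,
$$
where $\hat\theta$ and $\hat\theta^{(i)}$ are trained on $S$ and $S^{(i)}$ with the same $\theta_0$. The probability is over the data, a fresh input $x$, and $\theta_0$.

## 3 From random initialization to sub-network stability

For interpolation we use the bounded-teacher assumption of El Harzli et al., and also record the teacher's width.

**Assumption 1 (admissible data).** Almost surely, each training set is interpolated by a network of architecture $\langle L,d,d_0\rangle$ that has $\max_\ell\|W^*_\ell\|_F\le B$ and uses at most $r$ neurons in each hidden layer.

The choice $r=d$ places no restriction on the width. A shallower teacher can be padded with two neurons per layer, carrying the positive and negative parts of its output. This replaces $B$ by $\sqrt2\max(B,1)$.

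**Definition 2 (sub-network; El Harzli et al., 2026).** For $1\le k<L$, let $v_k$ be a leading right singular vector of $W_k$. The sub-network at position $k$ is $f_k(x;\theta)=v_k^\top\mathbf y_{k-1}(x;\theta)$.

Let $\mathrm{gap}_k$ be the difference between the two largest singular values of $W_k$. When it is positive, $f_k$ is determined up to sign.

**Main result 3 (sketch).** *Suppose that Assumption 1 holds, $d_0\le d$ and $s=\sigma/\sqrt d$. Treat $B,r,L,\sigma,\beta$ as positive constants. For every $M\ge d$ and all but one percent of the sample sizes $n\le M$, with probability at least $1-\beta$,*
$$
\max_\ell\|\hat W_\ell-\hat W_\ell^{(i)}\|_2=O\big((d/n)^{1/4}\big).
$$
*The same rate holds for every hidden layer and for the output, uniformly over inputs. It holds for $f_k$, up to sign, whenever $\mathrm{gap}_k$ is bounded below.*

The full statement is Theorem 6. It is informative in the range $d\ll n\ll d^2$, where the network has many more weights than examples.

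The low-rank assumption of El Harzli et al. supplies the gap. If $\|W_k\|_F\le\frac54\|W_k\|_2$, then $\mathrm{gap}_k\ge\frac14\|W_k\|_2$, and interpolation forces $\|W_k\|_2\ge\|\theta\|_{\rm op}^{1-L}$. So for $\mathcal T_s$, at these sample sizes, their stable sub-network hypothesis follows from the teacher and low-rank assumptions.

Theorem 6 also covers teachers of full width. Take $s=\eta/\sqrt p$ with $\eta\le1$, so that $\|\theta_0\|\approx\eta$. By the triangle inequality, $\|\hat\theta\|$ exceeds the minimum norm of an interpolant by at most $2\|\theta_0\|$. At most sample sizes, and for any input dimension, every hidden layer is then stable at the rate
$$
O\Big((d/n)^{1/4}+\big(\sqrt{dp}/(\eta n)\big)^{1/3}\Big). \tag{2}
$$

Weight decay needs neither a teacher nor exceptional sample sizes.

**Main result 4 (sketch).** *Let $d_0\le d$ and $s=\sigma/\sqrt d$, and treat $\lambda,L,\sigma,\beta$ as positive constants. Fix any training set. With probability at least $1-\beta$ over $\theta_0$, replacing any $m$ examples moves every weight matrix of a minimizer of $J_S$ by $O((md/n)^{1/4})$ in spectral norm.*

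The replacements may be chosen after seeing $\theta_0$. For Lipschitz losses and $m=1$, the rate improves to $\sqrt{d/n}$ (Proposition 12).

The next result shows that the random initialization cannot be dropped.

**Main result 5.** *Let $L\ge2$, $d_0\ge35$ and $0<\zeta\le1/10$. For the architecture $\langle L,2,d_0\rangle$ there is a distribution satisfying Assumption 1 with $B=4$ that has the following property. For every $32\le n\le d_0-3$ and every rule that selects an element of $\mathcal T_0$ and its singular vectors, each of the events*
$$
\|\mathbf y_1(x;\hat\theta)-\mathbf y_1(x;\hat\theta^{(i)})\|\ge\tfrac15,\qquad |f_1(x;\hat\theta)-f_1(x;\hat\theta^{(i)})|\ge\tfrac12
$$
*has probability at least $1/9$. The two predictions differ by at most $8\zeta$ with probability at least $1-4(7/8)^{n-1}$.*

Thus stable predictions need not come from stable early layers. For $L=2$, the only sub-network is $f_1$, so the example has no stable sub-network. On the same distribution, (2) shows that a small initialization stabilizes every hidden layer for most $n\gg\sqrt{d_0}/\eta$.

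### 3.1 Proof of the main results

#### 3.1.1 Stability with a random initialization

We first give the precise statements. For $s>0$ and $a\ge0$, define
$$
\psi(a)=\max\big\{(\omega^2a)^{1/4},\ (\omega a/s)^{1/3}\big\}.
$$
Note that $\psi(Ca)\le C^{1/3}\psi(a)$ for $C\ge1$.

**Theorem 6 (interpolation).** *Suppose that Assumption 1 holds, and let*
$$
q=rd_0+(L-2)rd+d,\qquad R=B\sqrt L+s(\sqrt q+u).
$$
*There are numbers $a_n\ge0$ with $\sum_na_n\le1$ such that the following holds for every $n$ and every input $x$. With probability at least $1-\beta$, all $\hat\theta\in\mathcal T_s(S)$ and $\hat\theta^{(i)}\in\mathcal T_s(S^{(i)})$ satisfy*
$$
\|\hat\theta-\hat\theta^{(i)}\|_x\le40\,\psi(a_nR^4/\beta^2),\qquad \|\hat\theta\|_x,\ \|\hat\theta^{(i)}\|_x\le s\omega+R .
$$

**Theorem 7 (weight decay).** *Fix any $S$, an input $x$, an integer $m\ge0$ and $\gamma\in[0,1]$. With probability at least $1-\beta$ over $\theta_0$, the following holds for every $S'$ that differs from $S$ in at most $m$ examples. All $\gamma$-minimizers $\theta$ of $J_S$ and $\theta'$ of $J_{S'}$ satisfy*
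$$
\|\theta-\theta'\|_x\le10\,\psi\Big(\frac{m/n+\gamma}{\lambda^2\beta}\Big),\qquad \|\theta\|_x,\ \|\theta'\|_x\le s\omega+\sqrt{2/\lambda}.
$$

Both theorems also hold for $\|\cdot\|_{\rm op}$, with $\max(d,d_0)$ in place of $d$ in $\omega$, by the same proofs. They rest on a statement that does not involve networks.

**Theorem 8 (isolation in a seminorm).** *Let $|\cdot|$ be a seminorm on $\mathbb R^p$ with $|\cdot|\le\|\cdot\|$, and define $\psi$ using any positive $\omega\ge\mathbb E|\xi|$. Let $c:\mathbb R^p\to[0,\infty]$ be Borel and somewhere finite. Let $\theta_0$ be Gaussian, with any mean and covariance at least $s^2I$. For $\delta\ge0$ and $R,\beta>0$, the following holds with probability at least $1-\beta-\mathbb P(|\xi|>\omega)$. Any two $\delta$-minimizers $\theta,\theta'$ of $c+\|\cdot-\theta_0\|^2$ that lie within Euclidean distance $R$ of $\theta_0$ satisfy*
$$
|\theta-\theta'|\le5\,\psi(\delta R^2/\beta).
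$$

**Some proof ideas.** If two distant points nearly tie, a small additional random linear term improves the optimum on average, since one can choose whichever point it favors. Adding this term is the same as slightly increasing the variance of $\theta_0$, which bounds the improvement. This argument is known (see Appendix B). It costs a factor $p$, because the optimum also gains in all the directions that the data leave free.

We apply the additional term only to a thresholded copy $h(\theta)$ of the parameters. For the spectral norm, $h$ lowers every singular value by $\epsilon/4$ and stops at zero. This preserves differences larger than $\epsilon$ and leaves a matrix of rank $O(R^2/\epsilon^2)$. The perturbation is now nonlinear, so it cannot be absorbed into $\theta_0$. However, $h$ is a monotone map, and this allows a Gaussian comparison inequality to do the same job.

We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). If finite Gaussian families satisfy $\mathbb EY_i=\mathbb EU_i$ and $\mathrm{Var}(Y_i-Y_j)\le\mathrm{Var}(U_i-U_j)$ for all $i,j$, then $\mathbb E\max_iY_i\le\mathbb E\max_iU_i$.

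**Lemma 9.** *Let $h:\mathbb R^p\to\mathbb R^p$ satisfy*
$$
\langle h(\theta)-h(\theta'),\theta-\theta'\rangle\ge\|h(\theta)-h(\theta')\|^2\quad\text{for all }\theta,\theta'. \tag{3}
$$
*Let $T$ be a Borel set with $\mathbb E\sup_{\theta\in T}\langle\xi,h(\theta)\rangle\le H$. Let $c$ be as in Theorem 8, let $t,\delta,\rho>0$, and let $g\sim\mathcal N(0,t^2I)$. Then the probability that $T$ contains two $\delta$-minimizers of $c+\|\cdot-g\|^2$ with $\|h(\theta)-h(\theta')\|\ge\rho$ is at most $2\pi\delta H/(t\rho^2)$.*

*Proof.* Remove from $T$ the points where $c=\infty$. We may assume that some point remains. Take $\xi$ independent of $g$, and set $\tau=2\sqrt{2\pi}\,\delta/\rho$ and $\kappa=\tau^2/(8t^2)$. Define three Gaussian processes on $T$:
$$
X_\theta=2\langle g,\theta\rangle-\|\theta\|^2-c(\theta),\qquad
Y_\theta=X_\theta+\tau\langle\xi,h(\theta)\rangle,\qquad
U_\theta=X_\theta+2\kappa\langle g,h(\theta)\rangle .
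$$
The first equals $\|g\|^2$ minus the objective. In particular, $\sup X$ is integrable.

*Upper bound on $\mathbb E\sup Y$.* The processes $Y$ and $U$ have the same mean. With $a=\theta-\theta'$ and $b=h(\theta)-h(\theta')$, condition (3) gives
$$
\mathrm{Var}(U_\theta-U_{\theta'})=4t^2\|a+\kappa b\|^2\ge4t^2\|a\|^2+8t^2\kappa\|b\|^2=\mathrm{Var}(Y_\theta-Y_{\theta'}).
$$
By (3), $h$ is continuous. All suprema can therefore be taken over a countable subset of $T$ whose points $(\theta,c(\theta))$ are dense in the graph of $c$ over $T$. Sudakov–Fernique and monotone convergence give
$$
\mathbb E\sup Y\le\mathbb E\sup U\le\mathbb E\sup X+2\kappa tH=\mathbb E\sup X+\frac{2\pi\delta^2H}{t\rho^2}.
$$

*Lower bound on $\mathbb E\sup Y$.* Fix $g$. Jensen's inequality gives $\mathbb E_\xi\sup Y\ge\sup X$. If $g$ belongs to the event $E$ of the lemma, with witnesses $\theta,\theta'$, then
$$
\begin{aligned}
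\mathbb E_\xi\sup Y&\ge\sup X-\delta+\tau\,\mathbb E_\xi\max\{\langle\xi,h(\theta)\rangle,\langle\xi,h(\theta')\rangle\}\\
&=\sup X-\delta+\frac{\tau\|h(\theta)-h(\theta')\|}{\sqrt{2\pi}}\ \ge\ \sup X+\delta .
\end{aligned}
$$
Hence $\mathbb E\sup Y\ge\mathbb E\sup X+\delta\,\mathbb P(E)$. Comparing the two bounds proves the lemma. ∎

**Lemma 10.** *Let $|\cdot|\le\|\cdot\|$ be a seminorm and $\epsilon>0$. Let $\Pi$ be the Euclidean projection onto $K=\{\theta:|\theta|\le\epsilon/4\}$, and put $h(\theta)=\theta-\Pi\theta$. Then:*

1. *$h$ satisfies (3).*
2. *$\|h(\theta)-h(\theta')\|\ge|\theta-\theta'|-\epsilon/2$.*
3. *If $\theta=g+\Delta$ with $|g|\le\epsilon/8$ and $\|\Delta\|\le R$, then $\langle v,h(\theta)\rangle\le(2R^2/\epsilon)\,|v|$ for all $v$.*

*Proof.* Since $K$ is closed and convex, $\Pi\theta$ maximizes $\langle h(\theta),\cdot\rangle$ over $K$. Applying this at $\theta$ and at $\theta'$ gives $\langle h(\theta)-h(\theta'),\Pi\theta-\Pi\theta'\rangle\ge0$, which is (3). Statement 2 follows from $|\Pi\theta-\Pi\theta'|\le\epsilon/2$.

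For statement 3, write $h=h(\theta)$ and $A=\max_{v\in K}\langle h,v\rangle$. Since $2g\in K$,
$$
A=\langle h,\theta-h\rangle=\langle h,g\rangle+\langle h,\Delta\rangle-\|h\|^2\le\frac A2+R\|h\|-\|h\|^2\le\frac A2+\frac{R^2}4 .
$$
Thus $A\le R^2/2$, and the claim follows by rescaling $v$. ∎

*Proof of Theorem 8.* Assume $\delta>0$. The case $\delta=0$ follows by letting $\delta\downarrow0$. Put
$$
\epsilon=5\psi(\delta R^2/\beta),\qquad t=\min\{s,\epsilon/(8\omega)\}.
$$
Write $\theta_0=\bar\theta+g$, where $g\sim\mathcal N(0,t^2I)$ is independent of $\bar\theta$. Condition on $\bar\theta$ and translate it to the origin. Except with probability $\mathbb P(|\xi|>\omega)$, we have $|g|\le t\omega\le\epsilon/8$.

Take $h$ from Lemma 10, and let $T$ be the set of points within Euclidean distance $R$ of $\frac12K$. This set does not depend on $g$. By statement 3, we may use $H=2R^2\omega/\epsilon$ in Lemma 9.

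Suppose that $|g|\le\epsilon/8$ and the conclusion fails. Then the two offending points lie in $T$, and by statement 2 their images under $h$ are at least $\epsilon/2$ apart. By Lemma 9, this has probability at most
$$
\frac{16\pi\delta R^2\omega}{t\epsilon^3}=\max\Big\{\frac{16\pi\delta R^2\omega}{s\epsilon^3},\ \frac{128\pi\delta R^2\omega^2}{\epsilon^4}\Big\}\le\beta\max\Big\{\frac{16\pi}{5^3},\frac{128\pi}{5^4}\Big\}\le\beta .\qquad∎
$$

*Proof of Theorem 6.* We bound the distance to the interpolants, show that one more example usually increases it very little, and apply Theorem 8.

*Distance to the interpolants.* After a permutation, the teacher uses the first $r$ neurons of each hidden layer. Exactly $q$ weights enter these neurons or the output. Give them the teacher's values, including its zeros, and leave all other weights at $\theta_0$. The resulting network computes the teacher's function.

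Let $\mathcal G$ be the event that these $q$ coordinates of $\theta_0$ have norm at most $s(\sqrt q+u)$. Then $\mathbb P(\mathcal G^c)\le\beta/8$. Write $V(S)$ for the squared distance from $\theta_0$ to the closed set of interpolants of $S$. On $\mathcal G$ we have $V(S)\le R^2$, whatever the sample size.

*Effect of one more example.* Let $S_1\subset S_2\subset\cdots$ be the initial segments of an infinite sample. The sequence $V(S_n)$ is nondecreasing, so the numbers
$$
a_n=R^{-2}\,\mathbb E\big[(V(S_{n+1})-V(S_n))\mathbf 1_{\mathcal G}\big]
$$
are nonnegative and sum to at most one.

Let $S^+$ consist of the $n+1$ examples in $S$ and $S^{(i)}$, let $\theta^+\in\mathcal T_s(S^+)$, and put $\delta=8a_nR^2/\beta$. By Markov's inequality and exchangeability, each of the events
$$
\mathcal G\cap\{V(S^+)-V(S)>\delta\},\qquad \mathcal G\cap\{V(S^+)-V(S^{(i)})>\delta\}
$$
has probability at most $\beta/8$. On the rest of $\mathcal G$, the point $\theta^+$ is a $\delta$-minimizer of both interpolation problems, and $\hat\theta,\hat\theta^{(i)},\theta^+$ all lie within distance $R$ of $\theta_0$.

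*Isolation.* Condition on the data. Apply Theorem 8 with the seminorm $\|\cdot\|_x$, with $\beta/8$ in place of $\beta$, and with $c$ equal to $0$ on the interpolants of $S$ and to $\infty$ elsewhere. Do the same for $S^{(i)}$. By (1), each application fails with probability at most $\beta/4$. If neither fails, the triangle inequality through $\theta^+$ gives
$$
\|\hat\theta-\hat\theta^{(i)}\|_x\le10\,\psi(8\delta R^2/\beta)=10\,\psi(64a_nR^4/\beta^2)\le40\,\psi(a_nR^4/\beta^2).
$$
Finally, $\|\theta_0\|_x\le s\omega$ except with probability $\beta/8$, which gives the second claim. The failure probabilities sum to $\beta$. ∎

*Proof of Theorem 7.* We have $|J_S-J_{S'}|\le m/n$ everywhere. Hence $\theta$ and $\theta'$ are both $\delta$-minimizers of $J_S/\lambda$, with $\delta=(2m/n+\gamma)/\lambda$. Comparison with the point $\theta_0$ shows that both lie within distance $R=\sqrt{2/\lambda}$ of it.

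Apply Theorem 8 to $J_S/\lambda$, with $\beta/2$ in place of $\beta$. The resulting event does not depend on $S'$, and on it
$$
\|\theta-\theta'\|_x\le5\psi(2\delta R^2/\beta)\le5\psi\Big(\frac{8(m/n+\gamma)}{\lambda^2\beta}\Big)\le10\psi\Big(\frac{m/n+\gamma}{\lambda^2\beta}\Big).
$$
Including the event $\|\theta_0\|_x>s\omega$, the total failure probability is at most $3\beta/4$. ∎

It remains to pass from weights to activations. The following standard estimate is proved in Appendix C.

**Lemma 11.** *Suppose that $\|\theta\|_x,\|\theta'\|_x\le\Lambda$ and $\|\theta-\theta'\|_x\le\epsilon$. Then, for $1\le k\le L$,*
$$
\|\mathbf y_k(x;\theta)-\mathbf y_k(x;\theta')\|\le k\Lambda^{k-1}\epsilon .
$$
*If $2\le k<L$ and $\mathrm{gap}_k>0$ for $\theta$, then for a choice of sign that does not depend on $x$,*
$$
|f_k(x;\theta)\mp f_k(x;\theta')|\le\big(4\Lambda^{k-1}/\mathrm{gap}_k+(k-1)\Lambda^{k-2}\big)\,\epsilon .
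$$
*The last bound also holds for $k=1$ if $\|\theta-\theta'\|_{\rm op}\le\epsilon$.*

To obtain Main result 3, note that $d_0\le d$ gives $q\le Lrd$. With $s=\sigma/\sqrt d$, it follows that $R$ and $s\omega$ are $O(1)$, while $\omega^2$ and $\omega/s$ are $O(d)$. At most $M/100$ indices have $a_n>100/M$. Now apply Theorem 6 with $\|\cdot\|_{\rm op}$, and then Lemma 11. The rate (2) follows in the same way from $q=p$ and $s=\eta/\sqrt p$. Main result 4 is Theorem 7 with $\gamma=0$.

#### 3.1.2 Instability without a random initialization

We force two hidden neurons to split four points $\pm\mathbf a,\pm\mathbf b$ in one of two ways. Each additional training point reverses which split has the smaller norm.

*Proof of Main result 5.* Let $D=d_0-2$, and write inputs as elements of $\mathbb R^2\times\mathbb R^D$. Define
$$
\mathbf a=\tfrac12(1,0;e_1),\qquad \mathbf b=\tfrac12(0,1;e_D),\qquad \mathbf z_t=\frac{\zeta}{\sqrt D}\,(0,0;1,t,\dots,t^{D-1}).
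$$
With probability $1/2$, the input is uniform on the four *base points* $\pm\mathbf a,\pm\mathbf b$. Otherwise it is $\mathbf a+\mathbf z_t$, with $t$ uniform on $(0,1)$. Every label is $+1$. This is a nontrivial constraint, since the network has no biases.

The function $2|x_1+x_2|$ fits all these points. It has a realization whose layers have Frobenius norms $4,\sqrt2,1,\dots,1$, so Assumption 1 holds with $B=4$.

*Step 1: reduction to two vectors.* Suppose that $S$ contains all four base points and $k$ other points, with parameters $t_1<\dots<t_k$. Let $\theta\in\mathcal T_0(S)$ and $P=\prod_\ell\|W_\ell\|_F$. Rescaling the layers by positive factors with product one preserves the function. By the AM–GM inequality, $\theta$ therefore minimizes $P$ among interpolants, and all its layers have norm $P^{1/L}$. In particular, $1\le P\le4\sqrt2<6$.

Each base point must activate a first-layer neuron, and no neuron is active at both $x$ and $-x$. So each base point activates exactly one neuron. Number the rows of $W_1$ so that $w_1^\top\mathbf a>0>w_2^\top\mathbf a$. Let $\varsigma=+1$ if $\mathbf a$ and $\mathbf b$ activate the same neuron, and $\varsigma=-1$ otherwise.

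Let $F$ be the positively homogeneous map computed by layers $2,\dots,L$, and put $\mathbf u_j=F(e_j)w_j$. Interpolation at the base points gives $F(e_j)>0$ and
$$
\mathbf u_1^\top\mathbf a=1,\qquad \mathbf u_1^\top\mathbf b=\varsigma,\qquad \mathbf u_2^\top\mathbf a=-1,\qquad \mathbf u_2^\top\mathbf b=-\varsigma. \tag{4}
$$
With entrywise absolute values, $F(e_j)\le|W_L|\cdots|W_2|\,e_j$. Hence
$$
\|\mathbf u_1\|+\|\mathbf u_2\|\le|W_L|\cdots|W_2|\,(\|w_1\|,\|w_2\|)^\top\le P<6 .
$$
Since $\|\mathbf z_t\|\le1/10$, only the first neuron is active at $\mathbf a+\mathbf z_t$, and the output there is $1+\mathbf u_1^\top\mathbf z_t$. Thus
$$
\mathbf u_1^\top\mathbf z_{t_j}=0\qquad(1\le j\le k). \tag{5}
$$

Conversely, take any $(\mathbf u_1,\mathbf u_2,\varsigma)$ satisfying (4) and (5) with $\|\mathbf u_1\|+\|\mathbf u_2\|<6$. Then $\mathrm{ReLU}(\mathbf u_1^\top x)+\mathrm{ReLU}(\mathbf u_2^\top x)$ interpolates $S$. It has a realization with $P=\|\mathbf u_1\|+\|\mathbf u_2\|$: use the rows $\mathbf u_j/\sqrt{\|\mathbf u_j\|}$, combine the two neurons with weights $\sqrt{\|\mathbf u_j\|}$, and copy the result to the output. So the triple obtained from $\theta$ minimizes $\|\mathbf u_1\|+\|\mathbf u_2\|$ subject to (4) and (5).

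The vectors $\mathbf a,\mathbf b$ are orthogonal with squared norm $1/2$. Therefore $\mathbf u_2=-2(\mathbf a+\varsigma\mathbf b)$, which has norm $2$ for either sign, and $\|\mathbf u_1\|\le4$. In particular, every prediction on the support is within $4\zeta$ of $1$. This proves the last claim of the result, because the $n-1$ shared examples miss some base point with probability at most $4(7/8)^{n-1}$.

*Step 2: $\varsigma=(-1)^k$ when $1\le k\le D-1$.* Let $\Gamma$ be the Gram matrix of the projections of $\mathbf a$ and $\mathbf b$ onto the orthogonal complement of the $\mathbf z_{t_j}$. The first two coordinates make it positive definite. For a given sign, the least value of $\|\mathbf u_1\|^2$ is
$$
(1,\varsigma)\,\Gamma^{-1}(1,\varsigma)^\top=\frac{\Gamma_{11}+\Gamma_{22}-2\varsigma\Gamma_{12}}{\det\Gamma}.
$$
It is therefore enough to show that $(-1)^k\Gamma_{12}>0$.

Let $Z$ be the $D\times k$ matrix with entries $t_j^{\,l-1}$, and let $Z_I$ denote its rows indexed by $I$. The Schur complement and Cauchy–Binet formulas give
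$$
4\Gamma_{12}\det(Z^\top Z)=\det\big([e_1,Z]^\top[e_D,Z]\big)=(-1)^k\sum_{\substack{|I|=k+1\\ 1,D\in I}}\det Z_{I\setminus\{1\}}\ \det Z_{I\setminus\{D\}} .
$$
The sum is nonempty. Each factor in it is a generalized Vandermonde determinant with increasing positive nodes and increasing exponents, and is therefore positive. This proves the claim.

*Step 3: opposite signs give different hidden layers.* Consider two solutions with opposite values of $\varsigma$. On one of the pairs $\pm\mathbf a$ or $\pm\mathbf b$, their first hidden layers have disjoint supports. At a base point the output is $1$, so $\|\mathbf y_1\|\ge P^{-(L-1)/L}\ge1/6$. On that pair, the two hidden layers are at distance at least $\sqrt2/6>1/5$.

Next, $\mathbf u_1^\top\mathbf u_2=-4$, so the $2\times2$ matrix $W_1W_1^\top$ has a negative off-diagonal entry. Its leading eigenvector has entries of opposite signs. Thus $v_1$ is proportional to $\alpha_1\mathbf u_1-\alpha_2\mathbf u_2$ with $\alpha_1,\alpha_2>0$. From (4) and $\|\mathbf u_j\|\le4$ we get
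$$
|f_1(\mathbf a)|\ge\tfrac14,\qquad f_1(\mathbf b)=\varsigma f_1(\mathbf a).
$$
Whatever signs are chosen for the singular vectors, the two sub-networks differ by at least $1/2$ on $\pm\mathbf a$ or on $\pm\mathbf b$.

*Step 4: probabilities.* The $n-1$ shared examples contain all base points and at least one other point with probability at least $1-4(7/8)^{n-1}-2^{1-n}\ge0.93$. Independently, resampling changes the parity of $k$ with probability $1/2$. The test point then falls in the relevant pair with probability $1/4$. Since $k\le n\le D-1$ and $0.93/8>1/9$, the proof is complete. ∎

## 4 Conclusions, limitations, and future work

Non-convexity and symmetry do not prevent parameter stability. When the norm is measured from a random initialization, all layers are stable once the sample is large compared with the width. When it is measured from the origin, even the first hidden layer can be unstable.

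The results have the following limits.

- As in El Harzli et al., global optimization is assumed. Theorem 7 applies to any optimizer that reaches accuracy $\gamma\ll1/d$, but we do not prove that gradient descent does so.
- Theorem 6 allows exceptional sample sizes, and at the usual scale of initialization it needs a narrow teacher.
- The bounds on the weights are polynomial in the depth, but passing to activations costs the factor $\Lambda^{k-1}$.
- The threshold $n\asymp d$ is sharp for general losses. For ReLU networks with a fixed loss, our lower bound only reaches $\sqrt d$ (Proposition 14).
- Main result 5 uses width two and concerns the first hidden layer. It does not decide whether a deeper network trained by $\mathcal T_0$ always has a stable sub-network in some later layer.

## A Further implications and limits of the results

The three propositions below are proved in Appendix C.

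**A faster rate for Lipschitz losses.** With $d_0\le d$ and $s\asymp d^{-1/2}$, the next bound is $O(\sqrt{d/n})$ for $n\ge d$.

**Proposition 12.** *Suppose that $\mathcal L(\theta,(x,y))$ is a $1$-Lipschitz function of $N(x;\theta)$ with values in $[0,1]$. Take $\omega$ as for $\|\cdot\|_{\rm op}$, and put $G=L(s\omega+\lambda^{-1/2})^{L-1}$ and $b=G^2/(\lambda^2n\beta)$. Fix $S$. With probability at least $1-\beta$, for every $S'$ differing from $S$ in one example, all minimizers $\theta$ of $J_S$ and $\theta'$ of $J_{S'}$ satisfy*
$$
\|\theta-\theta'\|_{\rm op}\le202\,\omega\max\{\sqrt b,\ b/s\}.
$$

**The isolation theorem is sharp.** For one $d\times d$ matrix and $\epsilon\le s\sqrt d$, the proof of Theorem 8 bounds the probability of a near-tie at spectral distance $\epsilon$ by $O(\delta dR^2/\epsilon^4)+e^{-d/2}$. The first term cannot be improved.

**Proposition 13.** *There is a constant $c_0>0$ with the following property. Let $1\le m\le d$, let $\epsilon,\delta>0$ and put $R^2=32m\epsilon^2$. For any law of $\theta_0\in\mathbb R^{d\times d}$ there is a closed set $\mathcal C$ such that, with probability at least $c_0\min\{1,\delta dR^2/\epsilon^4\}$, the function $\|\cdot-\theta_0\|^2$ has a minimizer $\theta$ and a $\delta$-minimizer $\theta'$ on $\mathcal C$ that lie within distance $R$ of $\theta_0$ and satisfy $\|\theta-\theta'\|_2>\epsilon$.*

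This also makes the rate of Main result 4 optimal for general losses, for one replacement and $d\le n\le d^3$. Take $m=\lceil\sqrt{n/d}\,\rceil$, $\lambda=1/(2R^2)$ and $\delta=R^2/n$. Give every example the loss $\mathbf 1[\,\cdot\notin\mathcal C]$, and replace one by an example with loss $\mathbf 1[\,\cdot\ne\theta']$. With constant probability the minimizer moves from $\theta$ to $\theta'$, a distance exceeding $\epsilon\asymp R(d/n)^{1/4}$.

**Very wide ReLU networks are unstable.** Some dependence on the width is also necessary for the networks themselves.

**Proposition 14.** *Take the architecture $\langle3,d,1\rangle$, the ramp loss $\min\{1,(1-yN(x;\theta))_+\}$, $\lambda=1/6$ and $s\le10^{-5}/\sqrt d$. For every $n$ and every rule selecting a minimizer of $J_S$, there are two training sets, differing in one example, whose predictions at $x=1$ differ by more than $1/3$ with probability at least $1/(4+48sn)$.*

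This probability is bounded below by a constant when $n\le\sqrt d$.

## B Additional related work

**Stability from random perturbations.** Random linear terms have been used to isolate minimizers since Mulmuley et al. (1987). Agarwal et al. (2019) and Suggala and Netrapalli (2020) prove stability of non-convex minimizers with bounds polynomial in the number of parameters. Block et al. (2024) control near-minimizers of a Gaussian process in its own metric, in terms of the Gaussian complexity of the whole index set. The idea of comparing a near-tie with an increase in variance appears in Hazan's book (Lemma 14.3), and a related argument appears in Eldan (2020). Caponnetto and Rakhlin (2006) and Chatterjee and Ray (2024) study near-minimizers when the randomness comes from the data.

What Theorem 8 adds is the use of a weaker seminorm to reduce the effective dimension, through Lemmas 9 and 10. No general Euclidean bound can achieve this. The construction of Proposition 13, with a single row of length $p$, gives near-ties at Euclidean distance of order $R$ when $\delta\asymp R^2/p$.

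**Uniform convergence.** The ratio $d/n$ also governs the generalization bound of Neyshabur et al. (2018), which uses the same estimate for Gaussian matrices. That bound concerns the test error and says nothing about the distance between two trained networks. We do not claim a new generalization bound.

When $n\gg pL\log p$, VC bounds (Bartlett et al., 2019) imply that an interpolant usually fits a fresh example exactly, so a fixed tie-breaking order already gives stability. This explains why Main result 5 needs $n$ to be bounded in terms of the number of weights.

**Stability of representations.** Braun et al. (2025) separate functional from representational similarity in deep linear networks. Oral et al. (2026) measure which layers agree across training runs. The present results concern nonlinear networks and changes in the training set.

## C Omitted proofs

### C.1 Proof of Lemma 11

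Primes denote quantities computed with $\theta'$. Since ReLU is $1$-Lipschitz, we have $\|\mathbf y_k\|\le\Lambda^k$ and $\|\mathbf y_1-\mathbf y_1'\|\le\epsilon$. For $k\ge2$,
$$
\|\mathbf y_k-\mathbf y_k'\|\le\Lambda\|\mathbf y_{k-1}-\mathbf y_{k-1}'\|+\epsilon\Lambda^{k-1}.
$$
The first claim follows by induction.

For symmetric matrices $A,A'$, the leading unit eigenvectors can be signed so that $\|z-z'\|\le2^{3/2}\|A-A'\|_2/(\lambda_1(A)-\lambda_2(A))$ (Yu et al., 2015, Corollary 1). Apply this to $\begin{pmatrix}0&W_k\\W_k^\top&0\end{pmatrix}$, whose leading eigenvector has second block $v_k/\sqrt2$. This gives $\|v_k\mp v_k'\|\le4\epsilon/\mathrm{gap}_k$. Finally,
$$
|f_k\mp f_k'|\le\|v_k\mp v_k'\|\,\|\mathbf y_{k-1}\|+\|\mathbf y_{k-1}-\mathbf y_{k-1}'\|.\qquad∎
$$

### C.2 Proof of Proposition 12

Let $\epsilon$ be the claimed bound. Let $\|\cdot\|_*$ be the sum of the nuclear norms of the layers, which is dual to $\|\cdot\|_{\rm op}$.

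Suppose that $\|\theta_0\|_{\rm op}\le s\omega$. All minimizers then lie in the $\|\cdot\|_{\rm op}$-ball of radius $s\omega+\lambda^{-1/2}$, on which each loss is $G$-Lipschitz by Lemma 11. Moving a minimizer infinitesimally in a direction $v$ gives $2\lambda\langle\theta-\theta_0,v\rangle\ge-G\|v\|_{\rm op}$. Hence
$$
\|\theta-\theta_0\|_*,\ \|\theta'-\theta_0\|_*\le G/(2\lambda).
$$
Since $J_{S'}(\theta')\le J_{S'}(\theta)$, we also have $J_S(\theta')-J_S(\theta)\le2G\|\theta-\theta'\|_{\rm op}/n$.

Define $t$, $g$ and $h$ from $\epsilon$ as in the proof of Theorem 8, translate $\bar\theta$ to the origin, and suppose that $\|g\|_{\rm op}\le\epsilon/8$. In each layer, $h$ lowers the singular values by $\epsilon/4$ and stops at zero. Weyl's inequality gives $\|h(g+\Delta)\|_*\le\|\Delta\|_*$. Both minimizers therefore lie in
$$
T=\{\theta:\|h(\theta)\|_*\le G/(2\lambda)\},
$$
for which we may take $H=G\omega/(2\lambda)$.

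If $2^j\epsilon<\|\theta-\theta'\|_{\rm op}\le2^{j+1}\epsilon$ for some $j\ge0$, then the event of Lemma 9 occurs for $J_S/\lambda$, with $\rho=2^{j-1}\epsilon$ and $\delta=2^{j+2}G\epsilon/(\lambda n)$. The total probability of these events is at most
$$
\sum_{j\ge0}\frac{16\pi\,2^{-j}G^2\omega}{\lambda^2nt\epsilon}=\frac{32\pi b\beta\omega}{t\epsilon}\le\frac\beta2 .
$$
The conditions on $\theta_0$ and $g$ each fail with probability at most $\beta/8$. ∎

### C.3 Proof of Proposition 13

For $i\le m$, require row $i$ to lie in an independent homogeneous Poisson process in $\mathbb R^d$, with one expected point in a ball of radius $2\epsilon$. Leave the other rows free. This defines a random closed set $\mathcal C$. By Fubini's theorem, it suffices to prove the bound for fixed $\theta_0$ and random $\mathcal C$.

Let $r_i<r_i'$ be the distances from row $i$ of $\theta_0$ to the two nearest points of its process. Then $Q_i=(r_i'/2\epsilon)^d$ has the Gamma$(2,1)$ law, $U_i=(r_i/r_i')^d$ is uniform on $(0,1)$, and the two directions are uniform. All these variables are independent.

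Put $\mu=\min\{1/2,\delta d/(32\epsilon^2)\}$. Call row $i$ *tied* if $1\le Q_i\le2$, $U_i\ge1-\mu$, and the two directions have nonpositive inner product. This has probability $\frac\mu2(2e^{-1}-3e^{-2})\in[\mu/7,1/2]$. In a tied row, the two points are at least $2\epsilon$ apart, $r_i'^2\le8\epsilon^2$, and
$$
r_i'^2-r_i^2\le8\epsilon^2\cdot\frac2d\ln\frac1{U_i}\le\frac{32\epsilon^2\mu}d\le\delta .
$$
Moving one tied row of the minimizer to its second-nearest point gives the required $\theta'$.

Some row is tied with probability at least $\frac12\min\{1,m\mu/7\}$. Jensen's inequality gives $\mathbb Er_i'^2\le8\epsilon^2$. Conditionally on the set of tied rows, each $r_i'^2$ therefore has mean at most $16\epsilon^2$. By Markov's inequality, $\sum_ir_i'^2\le R^2$ with conditional probability at least $1/2$. Substituting the values of $\mu$ and $R$ gives the claim. ∎

### C.4 Proof of Proposition 14

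Let $S_j$ contain $j$ copies of $(1,+1)$ and $n-j$ copies of $(0,+1)$. Write $\phi(\theta)$ for $N(1;\theta)$ clipped to $[0,1]$. Up to a constant, the objective is
$$
J_\alpha(\theta)=\tfrac16\|\theta-\theta_0\|^2-\alpha\phi(\theta),\qquad\alpha=j/n .
$$
We show that the minimizer jumps as $\alpha$ runs through $[0,1]$, and that the position of the jump is concentrated. By Markov's inequality, the event $\mathcal G=\{\|\theta_0\|_{\rm op}\le1/2000\}$ has probability at least $3/4$. We work on $\mathcal G$.

*The jump.* A minimizer $\theta_0+\Delta$ has $\|\Delta\|^2\le6$, because $J_\alpha(\theta_0)\le0$. For all such $\Delta$, Lemma 11 gives $|\phi(\theta_0+\Delta)-\phi(\Delta)|\le0.01$. Trying $\Delta=0$ and a single path of unit weights shows that
$$
\min J_\alpha\le\min\{0,\tfrac12-\alpha\}+0.01 .
$$
On the other hand, with $v=\phi(\Delta)$, the AM–GM inequality gives $\|\Delta\|^2\ge3v^{2/3}$, and so
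$$
J_\alpha(\theta_0+\Delta)\ge\tfrac12v^{2/3}-\alpha v-0.01\ge\min\{0,\tfrac12-\alpha\}+\tfrac12(v^{2/3}-v)-0.01 .
$$
At a minimizer, $v^{2/3}-v\le0.04$, which excludes $v\in[0.3,0.7]$. Every minimizer is therefore *low* ($\phi<1/3$) or *high* ($\phi>2/3$). At $\alpha=0$ it is low. At $\alpha=1$ it is high, since $\min J_1\le-0.49$.

*Its position.* Let $\theta$ be a high minimizer for $(\alpha,\theta_0)$ and $\theta'$ a low minimizer for $(\alpha',\theta_0')$. Put $\varrho=\|\theta_0-\theta_0'\|$. Adding the two optimality inequalities gives
$$
(\alpha'-\alpha)\big(\phi(\theta)-\phi(\theta')\big)\le\tfrac13\langle\theta-\theta',\theta_0-\theta_0'\rangle\le\tfrac13(\varrho+5)\varrho .
$$
As $\alpha'-\alpha\le1$, it follows that $\alpha'-\alpha\le6\varrho$.

The case $\varrho=0$ gives a threshold $\alpha^*(\theta_0)$ below which all minimizers are low and above which all are high. The general case shows that $\alpha^*$ is $6$-Lipschitz on $\mathcal G$. Extend it to a $6$-Lipschitz function on $\mathbb R^p$. By the Gaussian Poincaré and Chebyshev inequalities, it lies within $12s$ of its mean with probability at least $3/4$.

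With probability at least $1/2$, the selected minimizer thus passes from low to high between $S_j$ and $S_{j+1}$ for some $j$ in a fixed set of at most $24sn+2$ integers. One of these values of $j$ has probability at least $1/(48sn+4)$. ∎
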